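\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\Cb}{C_{\mathrm{b}}}

\title[Periodic optimal execution, one share at a time]{Periodic optimal execution with multiplicative price impact, one share at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Verification Theorem of Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez on liquidation at Poisson times with multiplicative price impact. In their model the unaffected price is a non-degenerate geometric Brownian motion, its drift is positive and below the discount rate, and each share sold bears a positive cost. We obtain the explicit value function and show that a barrier strategy is optimal when the logarithm of the unaffected price has non-negative drift, while truncations of that strategy are $\varepsilon$-optimal otherwise. The argument compares selling and keeping a single share, and then sums over the decision times. It uses no differential equation for the value function and no stochastic calculus.
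\end{abstract}

\maketitle

\section{Introduction}

This note concerns an agent who has to sell a large position, whose sales lower the price permanently, and who may trade only when a Poisson clock rings. The market model is due to Guo and Zervos \cite{GZ}, who allowed trading at all times. The Poisson restriction was added by Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP}. Their main result, \cite[Theorem 3.7]{HMP}, gives the value function in closed form, together with a selling rule: at each decision time, sell until the price is at most a fixed barrier or no shares remain. This rule is optimal if the logarithm of the unaffected price has non-negative drift. Otherwise it may fail to liquidate the position, and its truncations are $\varepsilon$-optimal.

The proof in \cite{HMP}, which is the only one we know, solves a Hamilton--Jacobi--Bellman (HJB) equation in three regions of the plane and checks that the pieces form a $C^{2,1}$ function. It then estimates the barrier, studies the maximisation in the HJB equation region by region, and concludes with It\^o's formula and localisation.

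Here we start from a single share. Its value $U$ at a decision time is a power of the price below the barrier and is affine above it. Its value between decisions is $V=PU$, where $P$ denotes discounted expectation at the next decision time. One elementary integral shows that $V=U$ up to the barrier. Since $U$ has slope at most one, $V$ has slope less than one, so $V$ crosses the proceeds of a sale exactly once. Integrating this comparison over the shares held determines the best trade in all three regions at once, and a telescoping sum then gives the value of every strategy. The same identity shows that the optimal strategy is unique in the first regime and that none exists in the second.

The ingredients have well-known origins. The functions $U$ and $V$, and the barrier, are those found by Dupuis and Wang \cite{DW} for a perpetual call that can be exercised at Poisson times. The treatment of that stopping problem through the Bellman equation and the resolvent, with an integral condition for the threshold, follows Lempa \cite{Le}. Lange and Ralph \cite{LR} develop the resolvent fixed point equation as a general verification principle which avoids smooth fit. Writing the value of a monotone control problem as an integral of stopping values is classical; see Karatzas and Shreve \cite{KS}, El Karoui and Karatzas \cite{EK}, and Guo and Tomecek \cite{GT}. Dammann and Ferrari \cite{DF} use this representation for multiplicative impact with unrestricted trading times, and our definition \eqref{vw} is its Poisson counterpart. For other control problems with Poisson intervention times, see \cite{Wa,Le2,NY}. Our contribution is to assemble these ideas into a direct proof of the theorem of \cite{HMP}, including its explicit constants. No result of the papers just mentioned is assumed.

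Section \ref{model} sets out the model. In Section \ref{main} we construct the value function and prove the Verification Theorem (Theorem \ref{ver}). The Appendix contains two routine computations, and the proof that purchases bring no advantage.

\section{Market impact model}\label{model}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ under the usual conditions. Let $W$ be a standard Brownian motion and $N^\gamma$ an independent Poisson process of rate $\gamma>0$. The pair $(W,N^\gamma)$ is adapted, and its increments after time $t$ are independent of $\mathcal F_t$. The arrival times of $N^\gamma$ are $T_1<T_2<\cdots$, and $T_0=0$. Throughout, the volatility $\sigma$, the drift $\mu$, the discount rate $\delta$, the impact parameter $\lambda$ and the cost per share $\Cs$ satisfy
\begin{equation}\label{ass}
\sigma\neq0,\qquad 0<\mu<\delta,\qquad \lambda>0,\qquad \Cs>0.
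\end{equation}
These are the assumptions of \cite{HMP}, where $\sigma\ne0$ is implicit in the existence of the negative root $m_\gamma$ used below. Put
\[
b:=\tfrac12\sigma^2-\mu,\qquad \eta:=\delta-\mu,\qquad \theta:=\frac{\gamma}{\eta+\gamma}<1.
\]
In the absence of trading the price is $X^0_t=x\exp(\sigma W_t-bt)$, with $x>0$.

The agent starts with $y\ge0$ shares. A \emph{periodic selling strategy} is a sequence of $\mathcal F_{T_k}$-measurable variables $\nu_k\geq0$, $k\geq1$, with $\sum_k\nu_k\le y$. Here $\nu_k$ is the quantity sold at time $T_k$. The cumulative sales, the position and the price are
\[
\xi_t:=\sum_{k\geq1}\nu_k1_{\{T_k<t\}},\qquad Y_t:=y-\xi_t,\qquad X_t:=X^0_t\e^{-\lambda\xi_t},
\]
and we identify the strategy with $\xi$. Thus $(X_{T_k},Y_{T_k})$ is the state just before the $k$-th trade, and $(X_{T_k+},Y_{T_k+})$ is the state just after it. The strategy is \emph{admissible}, written $\xi\in\mathcal A^{\mathrm s}(y)$, if $\sum_k\nu_k=y$ almost surely.

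Let $g(x):=x-\Cs$. A sale of $l\geq 0$ shares that begins at price $x$ yields
\begin{equation}\label{R}
R(x,l):=\int_0^l g(x\e^{-\lambda z})\diff z=\frac{x}{\lambda}(1-\e^{-\lambda l})-\Cs l.
\end{equation}
The performance criterion and the value function are
\[
J_{x,y}(\xi):=\E_x\Big[\sum_{k\ge1}\e^{-\delta T_k}R(X_{T_k},\nu_k)\Big],\qquad
u(x,y):=\sup_{\xi\in\mathcal A^{\mathrm s}(y)}J_{x,y}(\xi).
\]
The criterion is well defined for every periodic selling strategy, admissible or not. Indeed, $\E_x[\e^{-\delta T_k}X^0_{T_k}]=x\theta^k$ and $\E[\e^{-\delta T_k}]\le\theta^k$, so
\begin{equation}\label{dom}
\e^{-\delta T_k}|R(X_{T_k},\nu_k)|\le B_k:=y\,\e^{-\delta T_k}(X^0_{T_k}+\Cs),\qquad \sum_{k\geq1}\E_x[B_k]<\infty.
\end{equation}

\subsection{Regularity of the model}
The model of \cite{HMP} also permits purchases, at a cost $\Cb>0$ per share. To include them, let $\nu_k$ take any value in $(-\infty,Y_{T_k}]$, and set
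\[
R(x,l):=-\int_l^0(x\e^{-\lambda z}+\Cb)\diff z\qquad\text{for } l<0.
\]
The total quantity $\beta_t$ bought during $[0,t]$ is required to satisfy $\E[\e^{4\lambda\beta_t}]<\infty$ for every $t$. The next result corresponds to \cite[Proposition 2.1]{HMP}. It is not used in Section \ref{main}, and is proved in the Appendix.

\begin{proposition}\label{buy}
For every such strategy and every $t\geq0$,
\[
\E_x\Big[\sum_{k\geq1}1_{\{T_k\le t\}}\e^{-\delta T_k}R(X_{T_k},\nu_k)\Big]\le u(x,y).
\]
Hence, if strategies with purchases are evaluated by the upper limit of the left-hand side as $t\to\infty$, allowing them does not change the value function.
\end{proposition}

\section{Bellman equation and optimal execution}\label{main}

Nothing is decided between arrivals, so we work with the one-step operator
\[
Pf(x):=\E_x\big[\e^{-\delta T_1}f(X^0_{T_1})\big]=\E\big[\e^{-\delta T_1}f(xZ)\big],\qquad Z:=\exp(\sigma W_{T_1}-bT_1).
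\]
Let $q(r):=\frac12\sigma^2r^2-br-\delta$. Denote by $n$ the positive root of $q(r)=0$, and by $m=m_\gamma$ and $p=p_\gamma$ the negative and positive roots of $q(r)=\gamma$. Since $q(0)=-\delta$ and $q(1)=-\eta$ are negative,
\[
m<0<1<n<p.
\]
As $\E_x[\e^{-\delta t}(X^0_t)^r]=x^r\e^{q(r)t}$, integration against the law of $T_1$ gives
\begin{equation}\label{pow}
P(x^r)=\frac{\gamma}{\gamma-q(r)}\,x^r\qquad\text{for } m<r<p.
\end{equation}
In particular $P(x^n)=x^n$ and $\E[\e^{-\delta T_1}Z]=\theta$. We shall also use the standard formula for the resolvent of geometric Brownian motion,
\begin{equation}\label{ker}
Pf(x)=c\,x^m\int_0^x f(t)\,t^{-m-1}\diff t+c\,x^p\int_x^\infty f(t)\,t^{-p-1}\diff t,\qquad c:=\frac{2\gamma}{\sigma^2(p-m)}.
\end{equation}
It holds whenever the integrals converge absolutely, and is derived from \eqref{pow} in the Appendix.

\subsection{Construction of the function $v$}
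Define the barrier by
\begin{equation}\label{F}
F:=\frac{n(p-1)}{(n-1)p}\,\Cs,\qquad\text{so that}\qquad F-\Cs=\frac{p-n}{(n-1)p}\,\Cs>0,
\end{equation}
and define, for $x>0$,
\[
h(x):=(F-\Cs)\Big(\frac xF\Big)^n,\qquad
U(x):=\begin{cases}h(x),& x\le F,\\ g(x),& x\ge F,\end{cases}\qquad V:=PU.
\]
The following lemma is the heart of the proof. It implies the Bellman equation $U=\max\{g,PU\}$ for one share.

\begin{lemma}\label{key}
We have $V(F)=U(F)=g(F)$, and
\[
g<V=U\quad\text{on }(0,F),\qquad\qquad V<g=U\quad\text{on }(F,\infty).
\]
Moreover, $V$ is continuous and $0\le V(x)\le U(x)\le x$.
\end{lemma}

\begin{proof}
Write $U=h+(g-h)1_{(F,\infty)}$ and recall that $Ph=h$. For $x\le F$, formula \eqref{ker} gives
\[
V(x)-h(x)=c\,x^p\int_F^\infty (g-h)(t)\,t^{-p-1}\diff t
=c\Big(\frac xF\Big)^p\Big[\frac{F}{p-1}-\frac{\Cs}{p}-\frac{F-\Cs}{p-n}\Big].
\]
By \eqref{F}, the bracket equals $\frac{\Cs}{(n-1)p}\,[n-(n-1)-1]=0$. Hence $V=U$ on $(0,F]$.

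On $(0,F]$ we have $0<h'\le h'(F)=\frac{p-n}{p-1}<1$. So $U$ is increasing and $1$-Lipschitz, and $0\le U(x)\le x$. Consequently $V\geq0$ and
\[
|V(x)-V(x')|\le\E[\e^{-\delta T_1}Z]\,|x-x'|=\theta|x-x'|.
\]
Since $\theta<1$ and $g$ has slope one, $V-g$ is strictly decreasing. It vanishes at $F$, and the remaining assertions follow.
\end{proof}

A share that is sold after $z$ others fetches the price reduced by the factor $\e^{-\lambda z}$. This suggests the following values for a position of $y$ shares, between decisions and at a decision time respectively:
\begin{equation}\label{vw}
v(x,y):=\int_0^yV(x\e^{-\lambda z})\diff z,\qquad w(x,y):=\int_0^yU(x\e^{-\lambda z})\diff z.
\end{equation}
By Tonelli's theorem and Lemma \ref{key},
\begin{equation}\label{vPw}
v(x,y)=\E\big[\e^{-\delta T_1}w(xZ,y)\big],\qquad 0\le v(x,y)\le w(x,y)\le xy.
\end{equation}

The next proposition says that $F$ and $v$ are exactly the barrier and the function displayed in \cite[(3.10)--(3.13)]{HMP}. These expressions play no part in the proof of optimality, and we compute them in the Appendix.

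\begin{proposition}\label{expl}
We have $F=F_\gamma$ and, for $x>0$ and $y\geq0$,
\begin{equation}\label{v}
v(x,y)=
\begin{cases}
\dfrac{(F_\gamma-\Cs)(1-\e^{-\lambda ny})x^n}{\lambda nF_\gamma^n},& x<F_\gamma,\\[3mm]
A_\gamma\Big(\dfrac{x}{F_\gamma}\Big)^{m}-\dfrac{(F_\gamma-\Cs)\e^{-\lambda ny}x^n}{\lambda nF_\gamma^n}\\[3mm]
\qquad\qquad{}+\dfrac{\gamma x}{\lambda(\eta+\gamma)}-\dfrac{\gamma \Cs\ln x}{\lambda(\delta+\gamma)}+C_\gamma,& F_\gamma\le x<F_\gamma\e^{\lambda y},\\[3mm]
A_\gamma(1-\e^{-\lambda my})\Big(\dfrac{x}{F_\gamma}\Big)^{m}+\dfrac{\gamma x(1-\e^{-\lambda y})}{\lambda(\eta+\gamma)}-\dfrac{\gamma \Cs y}{\delta+\gamma},& x\ge F_\gamma\e^{\lambda y}.
\end{cases}
\end{equation}
Here, with $\kappa_0:=\frac\delta n+\frac{\gamma b}{\delta+\gamma}$ and $\kappa_1:=\frac\delta n-\frac{\gamma\mu}{\eta+\gamma}$,
\begin{gather}
F_\gamma:=\frac{\frac{\Cs}{\delta+\gamma}(\delta-m\kappa_0)}{\frac{\eta}{\eta+\gamma}-\frac{m\kappa_1}{\delta+\gamma}},\qquad
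A_\gamma:=\frac{\kappa_1F_\gamma-\kappa_0\Cs}{\lambda(\delta+\gamma)},\label{FA}\\
C_\gamma:=\frac{\gamma}{\lambda(\delta+\gamma)}\Big(\frac{F_\gamma-\Cs}{n}+\frac{b\Cs}{\delta+\gamma}+\Cs\ln F_\gamma-F_\gamma\Big).\label{C}
\end{gather}
\end{proposition}

\subsection{Optimality of the barrier rule}
The loss caused by selling $l$ shares in the state $(x,y)$ is measured by
\[
D(x,y,l):=w(x,y)-R(x,l)-v(x\e^{-\lambda l},y-l).
\]

\begin{proposition}\label{step}
For $x>0$ and $0\le l\le y$ we have $D(x,y,l)\ge0$, with equality if and only if $l=y\wedge\frac1\lambda(\ln x-\ln F)^+$.
\end{proposition}

\begin{proof}
Since $v(x\e^{-\lambda l},y-l)=\int_l^yV(x\e^{-\lambda z})\diff z$, definitions \eqref{R} and \eqref{vw} give
\[
D(x,y,l)=\int_0^l(U-g)(x\e^{-\lambda z})\diff z+\int_l^y(U-V)(x\e^{-\lambda z})\diff z.
\]
Let $L:=\frac1\lambda\ln(x/F)$. By Lemma \ref{key} both integrands are non-negative. The first is positive exactly when $z>L$, and the second exactly when $z<L$. Both integrals therefore vanish if and only if $l=y\wedge L^+$.
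\end{proof}

We can now prove \cite[Theorem 3.7]{HMP}. The assertions of uniqueness in (i) and of non-existence in (ii) are additions to that statement.

\begin{theorem}[Verification Theorem]\label{ver}
Assume \eqref{ass}, and let $v$ be the function in \eqref{v}. Then
\[
u(x,y)=v(x,y)\qquad\text{for all } x>0,\ y\ge0.
\]
Let $y>0$, and let $\xi^*$ be the periodic selling strategy, with state process $(X^*,Y^*)$, defined recursively by
\begin{equation}\label{opt}
\nu_k^*=Y^*_{T_k}\wedge\frac1\lambda\big(\ln X^*_{T_k}-\ln F_\gamma\big)^+.
\end{equation}
\begin{itemize}
\item[(i)] If $\mu-\frac12\sigma^2\ge0$, then $\xi^*$ is admissible and optimal. Up to null sets, it is the only optimal strategy in $\mathcal A^{\mathrm s}(y)$.
\item[(ii)] If $\mu-\frac12\sigma^2<0$, then $\xi^*$ is not admissible, and $\mathcal A^{\mathrm s}(y)$ contains no optimal strategy. With $\tau_j$ the first arrival time after $j$, the strategies
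\begin{equation}\label{eps}
\xi^{*j}_t:=\xi^*_t1_{\{t\le\tau_j\}}+y1_{\{t>\tau_j\}},\qquad j\ge1,
\end{equation}
are admissible and form an $\varepsilon$-optimal sequence, that is, $J_{x,y}(\xi^{*j})\to u(x,y)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $y=0$ both $u$ and $v$ vanish, so let $y>0$. Take any periodic selling strategy $\xi$, admissible or not, and write
\[
R_k:=R(X_{T_k},\nu_k),\qquad D_k:=D(X_{T_k},Y_{T_k},\nu_k),\qquad a_k:=\E_x\big[\e^{-\delta T_k}v(X_{T_k+},Y_{T_k+})\big].
\]
By the strong Markov property, the pair $(T_k-T_{k-1},X^0_{T_k}/X^0_{T_{k-1}})$ is independent of $\mathcal F_{T_{k-1}}$ and has the law of $(T_1,Z)$. There is no trade between $T_{k-1}$ and $T_k$, so \eqref{vPw} and the definition of $D$ give
\begin{equation}\label{rec}
a_{k-1}=\E_x\big[\e^{-\delta T_k}w(X_{T_k},Y_{T_k})\big]=\E_x\big[\e^{-\delta T_k}(R_k+D_k)\big]+a_k.
\end{equation}
Now $a_0=v(x,y)$ and $0\le a_k\le xy\theta^k\to0$. Summing over $k$ and using \eqref{dom}, we obtain
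\begin{equation}\label{id}
J_{x,y}(\xi)=v(x,y)-\sum_{k\ge1}\E_x\big[\e^{-\delta T_k}D_k\big].
\end{equation}
By Proposition \ref{step}, $J_{x,y}(\xi)\le v(x,y)$, with equality if and only if every $\nu_k$ obeys the rule \eqref{opt} almost surely. By induction on $k$, this means that $\xi=\xi^*$. In particular $u\le v=J_{x,y}(\xi^*)$.

It remains to decide whether $\xi^*$ is admissible. Put $L_k:=\frac1\lambda\ln(X^0_{T_k}/F)$. Rule \eqref{opt} reads $\xi^*_{T_k+}=y\wedge\max\{\xi^*_{T_k},L_k\}$, whence
\begin{equation}\label{total}
\sum_{k\geq1}\nu^*_k=y\wedge\Big(\sup_{k\ge1}L_k\Big)^+.
\end{equation}
The sequence $(L_k)$ is a random walk whose steps are integrable, have support $\R$, and have mean $(\mu-\frac12\sigma^2)/(\lambda\gamma)$. We use the classical fact that a random walk with integrable, non-constant steps is almost surely unbounded above if the mean is non-negative, and almost surely tends to $-\infty$ if the mean is negative \cite[Section XII.2]{Fe}.

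In case (i), \eqref{total} therefore equals $y$ almost surely. So $\xi^*$ is admissible, $u=v$, and $\xi^*$ is the unique optimal strategy.

In case (ii), write $\sup_{k\ge1}L_k=L_1+\sup_{k\ge1}(L_k-L_1)$. The second term is finite and independent of $L_1$, whose support is $\R$. So with positive probability the supremum is negative and $\xi^*$ never sells. Thus $\xi^*$ is not admissible. On the other hand, $\xi^{*j}$ sells all remaining shares at the arrival time $\tau_j$, so it is admissible. It makes the same trades as $\xi^*$ up to time $j$. By \eqref{dom} and dominated convergence,
\begin{equation}\label{tail}
\big|J_{x,y}(\xi^{*j})-J_{x,y}(\xi^*)\big|\le2\,\E_x\Big[\sum_{k\geq1}B_k1_{\{T_k>j\}}\Big]\longrightarrow0\qquad\text{as } j\to\infty.
\end{equation}
Hence $u=v$ again. Only $\xi^*$ attains this value, so no admissible strategy is optimal.
\end{proof}

\begin{remark}
Formula (3.19) of \cite{HMP} has $j$ in place of $\tau_j$ in \eqref{eps}. A sale at the fixed time $j$ is not periodic, and the proof given there carries out the last sale at $\tau_j$, as we do. The payoffs also converge to $u(x,y)$ under the literal reading. The discounted gain from a sale at time $j$ has expected absolute value at most $y(x\e^{-\eta j}+\Cs\e^{-\delta j})$, and it suffices to add this term to the bound in \eqref{tail}.
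\end{remark}

\begin{remark}
As $\gamma$ runs from $0$ to $\infty$, the root $p_\gamma$ increases from $n$ to $\infty$. By \eqref{F}, the barrier $F_\gamma=\frac{n\Cs}{n-1}(1-1/p_\gamma)$ then increases strictly from $\Cs$ to $n\Cs/(n-1)$, which is the barrier for unrestricted trading in \cite{GZ}. This recovers the bounds and the limits of \cite[Lemma 3.4]{HMP}.
\end{remark}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the auxiliary results}

\begin{proof}[Proof of \eqref{ker}]
By scaling we may take $x=1$. Each side is then the integral of $f$ against a finite positive measure on $(0,\infty)$. For $f(t)=t^r$ with $m<r<p$, the right-hand side equals
\[
\frac{c}{r-m}+\frac{c}{p-r}=\frac{\gamma}{\frac12\sigma^2(p-r)(r-m)}=\frac{\gamma}{\gamma-q(r)},
\]
which is the left-hand side by \eqref{pow}. The images of the two measures under $t\mapsto\ln t$ thus have the same finite moment generating function near $0$. Hence the measures coincide.
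\end{proof}

\begin{proof}[Proof of Proposition \ref{expl}]
Let
\[
\Phi(x):=\frac1\lambda\int_0^xV(t)\frac{\diff t}{t},\qquad \Psi(x):=\frac1\lambda\int_0^xU(t)\frac{\diff t}{t}.
\]
These are the integrals \eqref{vw} with $y=\infty$, and they are finite by Lemma \ref{key}. As in \eqref{vPw} we have $\Phi=P\Psi$. Moreover,
\begin{equation}\label{low}
v(x,y)=\Phi(x)-\Phi(x\e^{-\lambda y}),\qquad\text{and}\qquad \Phi=\frac{h}{\lambda n}\quad\text{on }(0,F].
\end{equation}
On $[F,\infty)$ the function $\Psi$ agrees with
\[
\Psi_0(x):=\frac1\lambda\Big(\frac{F-\Cs}{n}+x-F-\Cs\ln\frac xF\Big),\qquad x>0.
\]
The difference $\Psi-\Psi_0$ is $O(|\ln x|)$ near $0$. So \eqref{ker} applies to it, and shows that $P(\Psi-\Psi_0)(x)=A(x/F)^m$ for $x\ge F$, where $A$ is a constant. To find $P\Psi_0$, we use \eqref{pow} with $r=0,1$, together with
\[
P(\ln x)=\E\big[\e^{-\delta T_1}(\ln x-bT_1)\big]=\frac{\gamma}{\delta+\gamma}\Big(\ln x-\frac{b}{\delta+\gamma}\Big).
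\]
The outcome is
\begin{equation}\label{high}
\Phi(x)=A\Big(\frac xF\Big)^m+\frac{\gamma x}{\lambda(\eta+\gamma)}-\frac{\gamma\Cs\ln x}{\lambda(\delta+\gamma)}+K\qquad\text{for } x\ge F,
\end{equation}
where $K$ is the right-hand side of \eqref{C} with $F$ in place of $F_\gamma$.

We already know that $\Phi(F)=(F-\Cs)/(\lambda n)$ and $\lambda F\Phi'(F)=V(F)=F-\Cs$. Inserting \eqref{high} into these two identities gives, respectively,
\[
\lambda A=\frac{\delta(F-\Cs)}{n(\delta+\gamma)}-\frac{\gamma\mu F}{(\eta+\gamma)(\delta+\gamma)}-\frac{\gamma b\Cs}{(\delta+\gamma)^2}=\frac{\kappa_1F-\kappa_0\Cs}{\delta+\gamma}
\]
and
\[
\frac{\eta F}{\eta+\gamma}-m\lambda A=\frac{\delta\Cs}{\delta+\gamma}.
\]
Eliminating $A$, we find
\[
\Big(\frac{\eta}{\eta+\gamma}-\frac{m\kappa_1}{\delta+\gamma}\Big)F=\frac{\Cs}{\delta+\gamma}(\delta-m\kappa_0).
\]
The coefficient of $F$ is positive, because $m<0$ and $\kappa_1>\frac\delta n-\mu=\frac12\sigma^2(n-1)>0$. Therefore $F=F_\gamma$, and so $A=A_\gamma$ and $K=C_\gamma$. The three lines of \eqref{v} now follow from \eqref{low} and \eqref{high}, according to whether neither, one or both of $x$ and $x\e^{-\lambda y}$ lie in $[F,\infty)$.
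\end{proof}

\begin{proof}[Proof of Proposition \ref{buy}]
The inequality $D\ge0$ extends to purchases. Indeed, since $v\le w$ and $V(x)\le x$, for $l<0$ we have
\[
D(x,y,l)=w(x,y)-v(x,y)+\int_l^0\big(x\e^{-\lambda z}+\Cb-V(x\e^{-\lambda z})\big)\diff z\ge0.
\]
Fix $t$, and replace $\nu_k$ by $0$ whenever $T_k>t$. The total quantity traded is then at most $y+2\beta_t$. In the notation of the proof of Theorem \ref{ver},
\[
\sum_{k\geq1}|R_k|\le(y+2\beta_t)\Big(\e^{\lambda\beta_t}\sup_{s\le t}X^0_s+\Cs+\Cb\Big).
\]
This is integrable by H\"older's inequality, since $\e^{\lambda\beta_t}\in L^4$, while $\beta_t$ and $\sup_{s\le t}X_s^0$ have all moments. The first equality in \eqref{rec} involves only non-negative integrands, so \eqref{rec} still holds, and by induction all its terms are finite. As $D_k\ge0$ and $a_k\ge0$, summation gives
\[
\E_x\Big[\sum_{k\geq1}\e^{-\delta T_k}R_k\Big]\le v(x,y)=u(x,y),
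\]
which is the stated inequality. For selling strategies, the upper limit in the statement equals $J_{x,y}$ by \eqref{dom}. The last assertion follows.
\end{proof}

\end{document}
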